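\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\wh{\mathbf{Z}}}
\newcommand{\BG}{\mathrm{BG}}
\newcommand{\Sr}{\Sigma_{\rho}^{\,0}}
\newcommand{\veps}{\varepsilon}
\newcommand{\liml}{\overset{\mathcal{D}}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title[Residual correlation in an overfitted autoregression]{Testing for residual correlation in an overfitted autoregressive process}
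\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Do the tests for residual correlation of order $q$ keep their chi-square calibration when the autoregression is fitted with too many lags? We show that they need not. With $k$ superfluous lags and $q \geq 2k$, the usual Breusch-Godfrey statistic converges under the null to $\chi^2_{q-k} + V_1^2 + \dots + V_k^2$, where $V_1, \dots, V_k$ are the first standardized innovations of the sample. We obtain the limit for all $k$ and $q$, and an analogue for vector autoregressions. When the kurtosis of the noise differs from the Gaussian one, we prove that the chi-square limit holds along a sequence of models if and only if $n \lambda_{\min}(\Sr) \to \infty$, where $\Sr$ is the asymptotic covariance of the estimated serial correlation. The statistic of Pro\"ia loses its chi-square limit whenever $q \leq k$, even for Gaussian noise. Another choice of presample residuals makes the Breusch-Godfrey test uniformly valid.
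\end{abstract}

\maketitle

\section{Introduction}

Since the work of Durbin \cite{Du} and of Box and Pierce \cite{BP} in 1970, it has been known that the residual autocorrelations of a fitted autoregression do not behave like those of a white noise. Their asymptotic covariance up to lag $q$ is a matrix $\Sr$ which depends on the model, and a chi-square statistic with $q$ degrees of freedom is obtained by inverting an estimate of it. The procedure of Breusch \cite{Br} and Godfrey \cite{Go} does so through an auxiliary regression. It is now a routine diagnostic, also for vector autoregressions \cite{BLS}--\cite{Lu}. Pro\"ia \cite{Pr} inverts another estimate of $\Sr$. He assumes that the last autoregressive coefficient $\theta_p$ is nonzero, and leaves the case of a singular $\Sr$ aside as pathological. In conclusion, he suggests that the fitted order matters little, since an order which is too large still places the model under the null.

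\smallskip

Our question comes from comparing these two points. We will see that $\det \Sr = \theta_p^{2q}$, so the singular case is exactly the overfitted one. It is also a common one, since lags are often added as a precaution. \emph{What is the null distribution of these statistics when the order is too large?}

\smallskip

The closest result that we know is Theorem 2.7 of Nielsen \cite{Ni}. It gives the chi-square limit for any sufficient order and any characteristic roots, provided that the first $q$ observations are removed from the auxiliary regression. The usual implementation keeps them and replaces the missing lagged residuals by zeros (see \cite{DM}, \cite{Lu}, or the default of the \textsf{R} function \texttt{bgtest}). The two versions are generally regarded as asymptotically equivalent, but they are not. Fit an AR(1) to a white noise $(Y_t)$ and take $q=2$. The auxiliary regressors are $Y_{t-1}$, $\wh Z_{t-1}$ and $\wh Z_{t-2}$, where $\wh Z_t$ is the residual, and their combination $Y_{t-1} - \wh Z_{t-1} - \wh\theta_n \wh Z_{t-2}$ takes the successive values
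\begin{equation*}
Y_0, \quad \wh\theta_n Y_0, \quad \wh\theta_n^{\,2}\, Y_0, \quad \wh\theta_n^{\,2}\, Y_1, \quad \dots, \quad \wh\theta_n^{\,2}\, Y_{n-3}.
\end{equation*}
All the terms after the first have a total norm $O_p(n^{-1/2})$. The regression thus contains, in the limit, a dummy variable for the first observation, to which no central limit theorem applies.

\smallskip

In Section 2, we give an exact identity for the auxiliary regressors. In Section 3, we deduce the form of every possible limit of the Breusch-Godfrey statistic, and a sharp condition for the chi-square limit. Section 4 contains the explicit laws under overfitting. In Section 5, we study the statistic of \cite{Pr} and give a uniformly valid procedure. All proofs are in the Appendix.

\smallskip

Singular covariances of residual autocorrelations are handled by Duchesne and Francq \cite{DF} with generalized inverses, which changes the statistic. Wald statistics with a singular covariance are known to converge to rational functions of Gaussian variables \cite{DX}--\cite{DRZ}. Our limits differ in that they depend on the whole distribution of the noise. We borrow two ideas from the literature on weak identification. A score projected on an asymptotically independent random subspace remains tractable (Kleibergen \cite{Kl}), and this subspace can be studied along subsequences of drifting parameters (Andrews and Guggenberger \cite{AG}).

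\smallskip

\noindent \textbf{Notations.} The transpose of $M$ is $M'$ and $L$ is the lag operator. For a power series $f = \sum_{i \geq 0} f_i z^i$ with scalar or matrix coefficients, we set
\begin{equation*}
\cT_h(f) = (f_{j-l})_{1 \leq j,\, l \leq h} \qquad \text{with } f_i = 0 \text{ for } i<0.
\end{equation*}
This matrix is block lower triangular and $\cT_h(fg) = \cT_h(f)\, \cT_h(g)$. We write $\cT$ for $\cT_q$. In a limit law, $\chi^2_h$ is a chi-square variable independent of the other terms, and $\chi^2_0 = 0$.

\section{On the structure of the auxiliary regression}

Let $m, p, q \geq 1$ be fixed. We work under the null, with the stationary solution in $\dR^m$ of
\begin{equation*}
\cA(L) Y_t = V_t \qquad \text{where} \qquad \cA(z) = I_m - \theta_1 z - \dots - \theta_p z^p.
\end{equation*}
The setting of \cite{Pr} is $m=1$. The parameter $\theta = (\theta_1, \dots, \theta_p)$ is causal, that is $\det \cA(z) \neq 0$ for $|z| \leq 1$, and nothing is assumed about $\theta_p$. Throughout the paper, the $V_t$ are independent and identically distributed, with a Lebesgue density, mean zero, covariance $I_m$ and $\dE\Vert V_1 \Vert^4 < \infty$. Their excess kurtosis is
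\begin{equation*}
\kappa = \dE \Vert V_1 \Vert^4 - m(m+2).
\end{equation*}

Let $\Phi_t = (Y_t', \dots, Y_{t-p+1}')'$. We denote by $\Sr$ and $\Omega$ the residual covariances of
\begin{equation*}
(V_{t-1}', \dots, V_{t-q}')' \qquad \text{and} \qquad (Y_{t-p-1}', \dots, Y_{t-p-q}')'
\end{equation*}
after linear regression on $\Phi_{t-1}$. The matrix $\Omega$ is positive definite and continuous in $\theta$. For $m=1$, $\Sr$ is the limiting covariance in Theorem 4.2 of \cite{Pr}. We also need the reversed polynomial
\begin{equation*}
a(z) = z^p \cA(1/z) = -\theta_p - \theta_{p-1} z - \dots - \theta_1 z^{p-1} + I_m z^p.
\end{equation*}

\begin{lem}
\label{LemSig}
We have $\Sr = \cT(a)\, \Omega\, \cT(a)'$, so that $\Sr$ is singular if and only if $\theta_p$ is. For $m=1$, we have $\Omega = \cT(1/\cA)\, \cT(1/\cA)'$ and $\det \Sr = \theta_p^{2q}$.
\end{lem}
\begin{proof}
See Appendix.
\end{proof}

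We observe $Y_{1-p}, \dots, Y_n$. Let $\wh\theta_n$ be the least squares estimator over $1 \leq t \leq n$, and let $\wh\cA_n$ and $\wh a_n$ be the associated polynomials. The residuals are $\wh Z_t = \wh\cA_n(L) Y_t$ for $1 \leq t \leq n$, with the usual convention that $\wh Z_t = 0$ for $t \leq 0$. Let $X$, $\bV$, $\bZ$ and $W$ be the matrices with $n$ rows whose $t$-th rows are
\begin{equation*}
\Phi_{t-1}', \qquad V_t', \qquad \wh Z_t' \qquad \text{and} \qquad (\wh Z_{t-1}', \dots, \wh Z_{t-q}').
\end{equation*}
With $M = I_n - X(X'X)^{-1}X'$ and $\wh\Sigma_n = \bZ'\bZ/n$, the Breusch-Godfrey statistic is
\begin{equation}
\label{BG}
\BG_n = \tr\big( \wh\Sigma_n^{-1}\, \bZ' W (W'MW)^{-1} W' \bZ \big).
\end{equation}
For $m=1$, this is $n$ times the uncentered $R^2$ of the regression of $\bZ$ on $(X,W)$. We will see that the inverses exist with probability tending to one. The statistic is invariant under invertible linear transformations of $Y_t$. Hence our results hold for any nonsingular noise covariance, if $V_t$ is read as the standardized noise.

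Now let $\overline Y_t = Y_t$ for $t > -p$ and $\overline Y_t = 0$ otherwise, and define
\begin{equation}
\label{U}
U_t = \wh\cA_n(L) \overline Y_t \qquad \text{and} \qquad u_n(z) = -\sum_{i=0}^{p-1} U_{-i}\, z^i.
\end{equation}
Thus $U_t = \wh Z_t$ for $t \geq 1$ and $U_t = 0$ for $t \leq -p$. Let $\wt X$ have the rows $(\overline Y_{t-p-1}', \dots, \overline Y_{t-p-q}')$ and let $D$ consist of the first $q$ columns of $I_n$.

\begin{lem}
\label{LemId}
We have the exact factorization $MW = F_n N_n'$, where
\begin{equation*}
F_n = \begin{pmatrix} MD & n^{-1/2} M \wt X \end{pmatrix} \qquad \text{and} \qquad N_n = \begin{pmatrix} \cT(u_n) & \sqrt{n}\, \cT(\wh a_n) \end{pmatrix}.
\end{equation*}
\end{lem}
\begin{proof}
See Appendix.
\end{proof}

\noindent The auxiliary regression therefore tests $mq$ combinations of $q$ dummy variables and $mq$ additional lagged variables. The dummies are negligible when all the singular values of $\sqrt n\, \cT(\wh a_n)$ are large.

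\section{On the range of validity of the chi-square limit}

In this section, the sample of size $n$ is generated with a parameter $\theta^{(n)}$ which converges to a causal $\theta$. The distribution of the noise is fixed.

\begin{thm}
\label{ThmStruct}
Every subsequence has a further subsequence along which
\begin{equation*}
\BG_n \liml Q = \sum_{i,\, j=1}^{q+mq} P_{ij}\, \xi_i'\, \xi_j.
\end{equation*}
Here $\xi_i = V_i$ for $i \leq q$, the other $\xi_i$ are standard Gaussian in $\dR^m$, $P$ is a random orthogonal projection of rank $mq$, and $P, \xi_1, \dots, \xi_{q+mq}$ are independent. In addition,
\begin{equation}
\label{Var}
\dE[Q] = m^2 q \qquad \text{and} \qquad \mathrm{Var}(Q) = 2m^2 q + \kappa \sum_{t=1}^q \dE[P_{tt}^2].
\end{equation}
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

\noindent The limit always has the right mean. Our main criterion follows from deciding when the leverages $P_{11}, \dots, P_{qq}$ of the first observations vanish.

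\begin{thm}
\label{ThmIff}
We have $\BG_n \liml \chi^2_{m^2q}$ if the noise is Gaussian, or if
\begin{equation}
\label{Cond}
\lim_{n \to \infty} n\, \lambda_{\min}\big( \Sr(\theta^{(n)}) \big) = \infty.
\end{equation}
If $\kappa \neq 0$, then \eqref{Cond} is also necessary. In particular, for a fixed $\theta$ and $\kappa \neq 0$, the statistic is asymptotically $\chi^2_{m^2q}$ if and only if $\det \theta_p \neq 0$.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

\noindent Gaussian simulations thus cannot reveal the failure. Moreover, it is not confined to a $n^{-1/2}$-neighborhood of the overfitted models. For $m=p=1$, $\Sr$ is the identity minus a positive semidefinite matrix of rank one, so its smallest eigenvalue is its determinant $\theta^{2q}$. The critical radius is then $n^{-1/(2q)}$. For example, with $\theta = 0.3$ and $q=4$, the quantity in \eqref{Cond} is still below $1$ at $n = 15\,000$. The transition is explicit.

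\begin{prop}
\label{PropAR1}
Let $m=p=1$ and $q \geq 2$, and suppose that $\sqrt n\, (\theta^{(n)})^q \to c \in \dR$. Then, with $\eta$ standard Gaussian and independent of the noise,
\begin{equation*}
\BG_n \liml \chi^2_{q-1} + \frac{(V_0 V_1 + c\, \eta)^2}{V_0^2 + c^2}.
\end{equation*}
\end{prop}
\begin{proof}
See Appendix.
\end{proof}

\section{On the limiting distribution under overfitting}

From now on, $\theta$ is fixed unless otherwise stated. We denote by $d \geq 0$ the degree of $\cA$ and by $k = p-d$ the number of superfluous lags. Let $g(z) = g_0 + \dots + g_{k-1}z^{k-1}$ have independent standard Gaussian coefficients.

\begin{thm}
\label{ThmScal}
Let $m=1$ and $k \geq 1$. Set $r = \min(k,q)$, $s = q-r$ and
\begin{equation*}
H = \cT_r\Big( \sum_{i \geq 0} V_{-i}\, z^i \Big), \qquad G = \cT_r(z^s g), \qquad w = H (V_1, \dots, V_r)' + G \eta,
\end{equation*}
where $\eta$ is standard Gaussian in $\dR^r$ and $(V_t)$, $g$, $\eta$ are independent. Then
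\begin{equation*}
\BG_n \liml \chi^2_s + w' (HH' + GG')^{-1} w.
\end{equation*}
In particular, for all $q \geq 2k$,
\begin{equation}
\label{Main}
\BG_n \liml \chi^2_{q-k} + V_1^2 + \dots + V_k^2.
\end{equation}
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

\noindent The limit depends on $\theta$ only through $k$. In \eqref{Main}, $k$ degrees of freedom of the test have become an outlier test on the first $k$ observations. Let $\ell_{k,q}(\alpha)$ be the supremum, over all admissible noise distributions, of the limiting probability that $\BG_n$ exceeds the $(1-\alpha)$-quantile of $\chi^2_q$.

\begin{cor}
\label{CorLevel}
The limit \eqref{Main} is $\chi^2_q$ if and only if $V_1^2$ is $\chi^2_1$. For all $0 < \alpha \leq 1/2$,
\begin{equation*}
\ell_{1,2}(\alpha) \geq \frac{1}{2 \log(1/\alpha)} \qquad \text{and} \qquad \liminf_{k \to \infty}\, \ell_{k,2k}(\alpha) \geq 1 - \frac{1}{\mathrm{e}}.
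\end{equation*}
\end{cor}
\begin{proof}
See Appendix.
\end{proof}

\noindent With a single superfluous lag and $q=2$, the nominal levels $5\%$, $1\%$ and $0.1\%$ thus correspond to worst-case asymptotic levels above $16\%$, $10\%$ and $7\%$.

In a vector autoregression, a rank deficiency of $\theta_p$ is enough. Let $\nu$ be the multiplicity of $0$ as a root of $\det a(z)$, that is, as an eigenvalue of the companion matrix.

\begin{thm}
\label{ThmVec}
Let $m \geq 1$ and $\nu \geq 1$. There is $q_0$, depending only on $\theta$, such that for all $q \geq q_0$,
\begin{equation*}
\BG_n \liml \chi^2_{m(mq-\nu)} + \Vert V_1 \Vert^2 + \dots + \Vert V_\nu \Vert^2.
\end{equation*}
If $d=0$ or $\theta_d$ is invertible, then $\nu = mk$ and one may take $q_0 = (m+1)k$.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

\section{Two other testing procedures}

Let us turn to the statistic of \cite{Pr}, under the conventions of that paper. There $m=1$, the process starts from $Y_t = 0$ for $t \leq 0$, and fixed positive definite matrices $S$ and $J$ ensure invertibility. The estimators are
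\begin{equation*}
\wh\theta_n = (X'X+S)^{-1} \sum_{t=1}^n \Phi_{t-1} Y_t \qquad \text{and} \qquad \wh\rho_n = (W'W+J)^{-1} W' \bZ,
\end{equation*}
the residuals being computed from this $\wh\theta_n$. Let $X_+$ and $W_+$ be $X$ and $W$ completed by their row of index $n+1$, and let $\wh\sigma_n^{\,2} = \bZ'\bZ/n$. The statistic is
\begin{equation*}
\wh T_n = n\, \wh\rho_n^{\,\prime} \Big( I_q - \frac{W_+' X_+ (X_+'X_+ + S)^{-1} X_+' W_+}{n\, \wh\sigma_n^{\,2}} \Big)^{-1} \wh\rho_n.
\end{equation*}

\begin{thm}
\label{ThmPr}
Suppose that $q \leq k$. Let $\Lambda$ be the $p \times q$ matrix whose entry $(i,j)$ is the coefficient of $z^{i}$ in $z^j \cA(z)$, and set
\begin{equation*}
G = \cT(g), \qquad K = \cT\Big( \sum_{i \geq 1} V_i\, z^i \Big), \qquad w = G\eta + \Lambda' S \theta,
\end{equation*}
where $\eta$ is standard Gaussian in $\dR^q$ and $(V_t)$, $g$, $\eta$ are independent. Let $C(w)$ be the $q \times q$ matrix with entries $w_{|i-j|}$, where $w_0 = 0$. Then
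\begin{equation*}
\wh T_n \liml T = w' \big( GG' + KK' + \Lambda' S \Lambda - C(w) \big)^{-1} w.
\end{equation*}
Whatever the noise and $S$, $|T|$ does not have the $\chi^2_q$ distribution. For $q \geq 2$, we have $\dP(T<0) > 0$ and $\dE|T| = \infty$.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

\noindent Here $K$ comes from the last observations of the sample. For a noise of variance $\sigma^2$, $S$ has to be replaced by $S/\sigma^2$, so the limit even depends on the unit of measurement. This does not contradict Theorem 5.1 of \cite{Pr}, but shows that its assumption $\theta_p \neq 0$ cannot be removed.

Returning to the setting of Section 2, Lemma \ref{LemId} suggests a remedy which keeps all the observations: extend the \emph{data} by zeros rather than the residuals. Let $\BG_n^\circ$ be the statistic \eqref{BG} in which the missing residuals $\wh Z_0, \dots, \wh Z_{1-q}$ are replaced by the values $U_0, \dots, U_{1-q}$ of \eqref{U}.

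\begin{prop}
\label{PropFix}
For any compact set $\Theta$ of causal parameters,
\begin{equation*}
\lim_{n \to \infty}\, \sup_{\theta \in \Theta}\, \sup_{x \in \dR}\, \big| \dP_\theta(\BG_n^\circ \leq x) - \dP(\chi^2_{m^2q} \leq x) \big| = 0.
\end{equation*}
\end{prop}
\begin{proof}
See Appendix.
\end{proof}

\noindent In fact, $\BG_n^\circ$ is exactly the score statistic for adding the regressors $\wt X$. The link between tests on residuals and tests for additional lags is classical, see Newbold \cite{Ne}. Note also that $\BG_n^\circ = \BG_n$ when $\Phi_0 = 0$, so that the failure is absent from simulations in which the presample values are zero.

\section{Concluding remarks}

Zero presample residuals and a fixed regularizing matrix have no asymptotic effect when $\Sr$ is invertible. With superfluous lags, they determine the null distribution. Since one does not know in practice whether $\theta_p$ is singular, we recommend $\BG_n^\circ$ or the truncated statistic of \cite{Ni}. The portmanteau statistic of \cite{BP} does not invert $\Sr$ and is not concerned. We have not treated $\wh T_n$ for $0<k<q$, nor found the smallest $q_0$ in Theorem \ref{ThmVec} for a general singular $\theta_p$. Processes with unit roots also remain to be studied.

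\section*{Technical appendix}
\setcounter{equation}{0}
\setcounter{lem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelem}{A.\arabic{lem}}

\noindent \textbf{Proof of Lemma \ref{LemSig}.} Write $a(z) = \sum_i a_i z^i$. For any sequence $(y_t)$ and $1 \leq j \leq q$,
\begin{equation}
\label{Split}
\cA(L) y_{t-j} = \sum_{l=1}^{j} a_{j-l}\, y_{t-p-l} + \text{a fixed linear function of } (y_{t-1}, \dots, y_{t-p}).
\end{equation}
Taking $y=Y$ and regressing on $\Phi_{t-1}$ gives the first formula. The diagonal blocks of $\cT(a)$ are equal to $-\theta_p$.

Let $m=1$ and $B_t = \cA(L^{-1}) Y_t$. Since the autocovariance is even, $B_t$ has variance $1$ and is orthogonal to $Y_{t+1}, Y_{t+2}, \dots$. Hence $(B_{t-p-j})_{1 \leq j \leq q}$ has covariance $I_q$ and is orthogonal to $\Phi_{t-1}$. It differs from $\cT(\cA) (Y_{t-p-l})_{1 \leq l \leq q}$ by a linear function of $\Phi_{t-1}$. Thus $\cT(\cA)\, \Omega\, \cT(\cA)' = I_q$, and $\det \Omega = 1$. This argument also holds for $p=0$. \hfill $\Box$

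\bigskip

\noindent \textbf{Proof of Lemma \ref{LemId}.} Let $W^\circ$ have the rows $(U_{t-1}', \dots, U_{t-q}')$. Applying \eqref{Split} to $\wh\cA_n$ and $\overline Y$, and using $MX=0$, we get
\begin{equation}
\label{Wo}
MW^\circ = M \wt X\, \cT(\wh a_n)'.
\end{equation}
The $j$-th block in row $t$ of $W - W^\circ$ is $-U_{t-j}'$ if $t \leq j$, and $0$ otherwise. Hence $W - W^\circ = D\, \cT(u_n)'$, which proves the lemma. No property of the estimator has been used. \hfill $\Box$

\bigskip

\noindent \textbf{Proof of Theorem \ref{ThmStruct}.} We begin with the standard part. Let $\Delta_h$ be the covariance of $(Y_{t-1}', \dots, Y_{t-h}')'$ under $\theta$. Given the earlier past, this vector is an invertible affine image of $(V_{t-1}', \dots, V_{t-h}')'$. So it has a density, and $\Delta_h$ is positive definite. Choose a square matrix $R$ with $RR' = \Omega$, taking $R = \cT(1/\cA)$ if $m=1$, and let $\overline R = \diag(I_q, R)$. Let $\xi$ be the matrix with rows $\xi_i'$, and let $\delta_n = \sqrt n\, (\wh\theta_n - \theta^{(n)})$.

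\begin{lem}
\label{LemLim}
We have $\wh\Sigma_n \to I_m$ and $F_n'F_n \to \overline R\, \overline R'$ in probability, and
\begin{equation*}
(\Phi_0,\, \delta_n,\, F_n' \bV) \liml (\Phi_0,\, \delta,\, \overline R\, \xi).
\end{equation*}
On the right, $\Phi_0$ is generated with $\theta$, $\delta = (\delta_1, \dots, \delta_p)$ is nondegenerate Gaussian (with covariance $\Delta_p^{-1}$ if $m=1$), and $\Phi_0$, $\delta$, $\xi$ are independent.
\end{lem}
\begin{proof}
Let $\mathbf X = (X, \wt X)$. For a fixed $\theta$, the ergodic theorem gives $\mathbf X' \mathbf X/n \to \Delta_{p+q}$. By the central limit theorem for stationary ergodic martingale differences \cite{HH}, $\mathbf X' \bV/\sqrt n$ converges to a matrix with independent $\mathcal N(0, \Delta_{p+q})$ columns.

The processes driven by the same noise with parameters $\theta^{(n)}$ and $\theta$ differ by $o(1)$ in $L^2$. By the Cauchy-Schwarz inequality and the orthogonality of martingale increments, both normalized matrices then change by $o_p(1)$. As the moving average coefficients decay geometrically, they also change by $o_p(1)$ if $V_t$ is replaced by $0$ for $t \leq q$ and for $t > n-q$. They are therefore asymptotically independent of $(\Phi_0, V_1, \dots, V_q)$ and of the last $q$ innovations, and have the same limits under zero initial values.

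By partitioned regression, $\wt X' M \wt X/n \to \Omega$, and $\wt X' M \bV/\sqrt n$ has asymptotically independent $\mathcal N(0,\Omega)$ columns, independent of the limit $\delta$ of $\delta_n$. Finally,
\begin{equation*}
D'MD = I_q + o_p(1), \quad D'M\wt X = O_p(1), \quad D'M\bV = D'\bV + o_p(1),
\end{equation*}
and $\bZ'\bZ = \bV'\bV + O_p(1)$.
\end{proof}

Since $\bZ = M\bV$, Lemma \ref{LemId} gives
\begin{equation}
\label{BGN}
\BG_n = \tr\big( \wh\Sigma_n^{-1} (F_n'\bV)'\, N_n' (N_n F_n'F_n N_n')^{-1} N_n\, (F_n'\bV) \big).
\end{equation}
When $N_n$ has full rank, this depends on $N_n$ only through its row space $\cE_n \subset \dR^q \times \dR^{mq}$. It is a continuous function of $(\wh\Sigma_n, F_n'F_n, F_n'\bV, \cE_n)$ wherever the first two matrices are positive definite. By Skorokhod's representation, we may assume that the convergences of Lemma \ref{LemLim} are almost sure. In particular, $\zeta_n = (\Phi_0, \delta_n)$ converges to a vector $\zeta$ which has a density and is independent of $\xi$.

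We must show that the limit of $\cE_n$ is a function of $\zeta$. The entries of $N_n$ are polynomials of degree at most $2$ in $\zeta_n$, with deterministic coefficients depending on $n$. So the vector of maximal minors of $N_n$ is $\pi_n(\zeta_n)$, for a deterministic polynomial map $\pi_n$ of degree at most $2mq$. This map is not identically zero, because one of the minors is
\begin{equation}
\label{Minor}
\pm \det\big( \sqrt n\, \theta_p^{(n)} + \delta_{n,p} \big)^q.
\end{equation}
Divide $\pi_n$ by the norm of its vector of coefficients, and extract a subsequence along which it converges to a polynomial map $\pi \neq 0$. Then $\pi_n(\zeta_n) \to \pi(\zeta)$, which is almost surely nonzero since $\zeta$ has a density. Thus $N_n$ eventually has full rank. The maximal minors are the Pl\"ucker coordinates of $\cE_n$, so $\cE_n$ converges almost surely to a subspace $\cE$ of dimension $mq$ which is a function of $\zeta$.

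Passing to the limit in \eqref{BGN}, we get $\BG_n \to \tr(\xi' P \xi) = Q$, where $P$ is the orthogonal projection on $\cE \overline R = \{ v \overline R : v \in \cE \}$. The variables $\xi_i'\xi_j$, $i \leq j$, are uncorrelated. For $i<j$, they have mean $0$ and variance $m$. For $i=j$, they have mean $m$, and variance $2m + \kappa$ if $i \leq q$ and $2m$ otherwise. Since $\sum_{i,j} P_{ij}^2 = \tr P = mq$, conditioning on $P$ gives \eqref{Var}. \hfill $\Box$

\bigskip

In the next proofs we keep this subsequence and this representation, and we argue path by path with the rule
\begin{equation}
\label{Rule}
v_n \in \cE_n \text{ and } v_n \to v \quad \Longrightarrow \quad v \in \cE.
\end{equation}
When the law that we find for $Q$ does not depend on the subsequence, the whole sequence converges. Note that $u_n$ converges to a polynomial $u$, and that $u(0) = -Y_0 + \sum_{i=1}^{p-1} \theta_i Y_{-i}$ has a density.

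\bigskip

\noindent \textbf{Proof of Theorem \ref{ThmIff}.} If the noise is Gaussian, then $Q$ is $\chi^2_{m^2q}$ conditionally on $P$. In general, let $a^{(n)}$ be the reversed polynomial of $\theta^{(n)}$ and let $s_n$ be the smallest singular value of $\cT(a^{(n)})$. By Lemma \ref{LemSig}, \eqref{Cond} means that $\sqrt n\, s_n \to \infty$. Note that $\sqrt n\, (\wh a_n - a^{(n)})$ converges.

Under \eqref{Cond}, it follows that $(\sqrt n\, \cT(\wh a_n))^{-1} \to 0$. Multiplying $N_n$ on the left by this matrix, we get $\cE = \{0\} \times \dR^{mq}$, and $Q$ is $\chi^2_{m^2q}$.

If \eqref{Cond} fails, there are deterministic unit row vectors $x^{(n)}$ such that, along a subsequence, $x^{(n)} \to x$ and $\sqrt n\, x^{(n)} \cT(a^{(n)})$ converges. Apply Theorem \ref{ThmStruct} to this subsequence. Then $x^{(n)} N_n$ converges to an element of $\cE$ whose first $q$ coordinates are $x\, \cT(u)$. Split $x$ into blocks $x_1, \dots, x_q$ of length $m$, and let $x_j$ be the last nonzero one. The $j$-th coordinate of $x\, \cT(u)$ is $x_j u(0)$, which is almost surely nonzero. As $\overline R$ does not change the first $q$ coordinates, $P_{jj} > 0$ almost surely. If $\kappa \neq 0$, then \eqref{Var} shows that $\mathrm{Var}(Q) \neq 2m^2q$. \hfill $\Box$

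\bigskip

Let $\cR = \dR[z]/(z^q)$. We identify a row vector with blocks $x_1, \dots, x_q$ with the polynomial $\sum_j x_j z^{q-j}$. Right multiplication by $\cT(f)$ then becomes right multiplication by $f$, so that
\begin{equation}
\label{Module}
\cE_n = \big\{ (x\, u_n,\ \sqrt n\, x\, \wh a_n) : x \in \cR^m \big\} \subset \cR \times \cR^m.
\end{equation}
Hence $\cE_n$ and $\cE$ are stable under multiplication by elements of $\cR$. Replacing $x$ by $x/\sqrt n$ and using \eqref{Rule}, we also get
\begin{equation}
\label{Bulk}
\{0\} \times \cR^m a \subset \cE.
\end{equation}

\medskip

\noindent \textbf{Proof of Proposition \ref{PropAR1}.} Here $\theta = 0$, $a = z$, $R = I_q$, $\wh a_n = z - \wh\theta_n$ and $u_n = -Y_0 \to -V_0$. Since $q \geq 2$, we have $\sqrt n\, \wh\theta_n^{\,q} = (n^{1/(2q)} \theta^{(n)} + o(1))^q \to c$. For $x = \sum_{j=0}^{q-1} \wh\theta_n^{\,j} z^{q-1-j}$, we have $x\, \wh a_n = -\wh\theta_n^{\,q}$ in $\cR$. So $\cE$ contains $(V_0 z^{q-1}, c)$. By \eqref{Bulk}, it also contains $(0,z^j)$ for $1 \leq j < q$. These $q$ vectors form an orthogonal basis of $\cE$, and the result follows. \hfill $\Box$

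\bigskip

\noindent \textbf{Proof of Theorem \ref{ThmScal}.} We have
\begin{equation*}
N_n \overline R = \begin{pmatrix} \cT(u_n) & \sqrt n\, \cT(\wh a_n/\cA) \end{pmatrix},
\end{equation*}
and $a/\cA = z^k b$ for a power series $b$ with $b(0) \neq 0$. Modulo $z^k$, it follows that
\begin{equation}
\label{g}
-\sqrt n\, \wh a_n/\cA \longrightarrow g := (\delta_p + \delta_{p-1} z + \dots + \delta_{d+1} z^{k-1})/\cA.
\end{equation}
Let us check that $g$ has the announced law. The covariance of $(\delta_{d+1}, \dots, \delta_p)$ is the inverse of the Schur complement of $\Delta_d$ in $\Delta_p$. By Lemma \ref{LemSig} with $(d,k)$ in place of $(p,q)$, it is $\cT_k(\cA)'\, \cT_k(\cA)$. Reversing the coordinates turns it into $\cT_k(\cA)\, \cT_k(\cA)'$. So the vector of coefficients of $g$, which is $\cT_k(\cA)^{-1} (\delta_p, \dots, \delta_{d+1})'$, is standard Gaussian.

For $0 \leq i < k$, the variables $Y_{-i}, \dots, Y_{-i-d}$ are all observed, so $U_{-i} \to V_{-i}$. Hence the first $r$ rows of $-N_n \overline R$ converge to those of
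\begin{equation*}
\begin{pmatrix} \cT\big( \sum_i V_{-i}\, z^i \big) & \cT(g) \end{pmatrix}.
\end{equation*}
The other $s$ rows of $N_n \overline R$, divided by $\sqrt n$, converge to the last $s$ rows of $(0 \ \ \cT(z^k b))$. These span the first $s$ coordinates of the second block, which contribute $\chi^2_s$ to $Q$.

Remove these $s$ coordinates from the first $r$ limiting rows, together with the last $s$ columns of the first block, which vanish there. What remains is $(H \ \ G)$. It has rank $r$ since $V_0 \neq 0$, so we have found the whole of $\cE \overline R$. The projection on its row space contributes $w'(HH'+GG')^{-1}w$, with $\eta = (\xi_{q+s+1}, \dots, \xi_{2q})'$. If $q \geq 2k$, then $s \geq r = k$ and $G=0$, which gives \eqref{Main}. \hfill $\Box$

\bigskip

\noindent \textbf{Proof of Corollary \ref{CorLevel}.} The first claim follows from the Laplace transform of \eqref{Main}. For $q = 2k$, the limiting level is the expectation of a bounded continuous function of $(V_1, \dots, V_k)$. By adding a small Gaussian variable and rescaling, we may therefore use, for any $\beta \geq 1$, the symmetric law under which $V_1^2 = \beta$ with probability $1/\beta$ and $V_1 = 0$ otherwise.

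For $q=2$, the critical value is $2\log(1/\alpha) \geq 1$, and taking this value for $\beta$ gives the first bound. For the second, take $\beta = (1+\veps)k$. The critical value is $2k + O(\sqrt k)$ and $\chi^2_k = k + O_p(\sqrt k)$. So, outside an event of vanishing probability, the test rejects as soon as one of $V_1, \dots, V_k$ is nonzero. The probability of this tends to $1 - \mathrm e^{-1/(1+\veps)}$, and we let $\veps \to 0$. \hfill $\Box$

\bigskip

\noindent \textbf{Proof of Theorem \ref{ThmVec}.} Over the ring of formal power series, $a$ has a Smith form $\diag(z^{\nu_1}, \dots, z^{\nu_m})$ with $\sum_i \nu_i = \nu$. So $\cR^m a$ has dimension $mq - \nu$ for $q \geq \nu$. It is enough to prove that
\begin{equation}
\label{Goal}
(z^{q-\nu} \psi,\, 0) \in \cE \quad \text{for some } \psi \in \cR \text{ with } \psi(0) \neq 0.
\end{equation}
Indeed, $\cE$ then contains $z^{q-\nu} \cR \times \{0\}$, which is the span of the first $\nu$ coordinates. With \eqref{Bulk}, a dimension count gives $\cE = z^{q-\nu} \cR \times \cR^m a$, and $Q$ has the stated law. Let $\veps = n^{-1/2}$.

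\smallskip

\emph{General case.} Let $e_1$ be the first basis vector of $\dR^m$, and consider the scalar polynomials
\begin{equation*}
\varphi_n = \det \wh a_n \qquad \text{and} \qquad f_n = e_1' \adj(\wh a_n)\, u_n.
\end{equation*}
The first is monic of degree $mp$, and the second has degree at most $mp-1$. Their resultant can be written $\varrho_n = \alpha_n f_n + \beta_n \varphi_n$. Here $\varrho_n$ and the coefficients of the polynomials $\alpha_n$ and $\beta_n$ are fixed polynomial functions of $(\Phi_0, \wh\theta_n)$, so they are bounded.

Write $\varrho_n = \varrho(\Phi_0, \wh\theta_n)$. The polynomial $\varrho$ is not identically zero. To see this, evaluate it at $Y_0 = -e_1$, with the other presample values equal to zero, the last coefficient equal to the matrix of an $m$-cycle, and the other coefficients equal to zero. Then $\varphi_n = z^{mp} - 1$ and $f_n = z^{(m-1)p}$ have no common root. Expanding around $\theta$, we deduce that
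\begin{equation*}
\varrho_n = \veps^c \big( \varrho_*(\zeta_n) + O(\veps) \big)
\end{equation*}
for an integer $c \geq 0$ and a nonzero polynomial $\varrho_*$, both depending only on $\theta$. Since $\varrho_*(\zeta) \neq 0$ almost surely, $\varrho_n^{-1} = O(\veps^{-c})$.

Let $q \geq q_0 = (c+2)\nu$. Write $\varphi_n = z^\nu \phi - \veps \gamma_n$, where $\det a = z^\nu \phi$, $\phi(0) \neq 0$ and $\gamma_n$ is bounded. Set
\begin{equation*}
h_n = z^{q-q_0} \sum_{j=0}^{c+1} (z^\nu \phi)^{c+1-j} (\veps \gamma_n)^j.
\end{equation*}
Then $h_n \to z^{q-\nu} \phi^{c+1}$, and $h_n \varphi_n = -z^{q-q_0} (\veps \gamma_n)^{c+2} = O(\veps^{c+2})$ in $\cR$. For the row vector $x = \varrho_n^{-1} h_n \alpha_n\, e_1' \adj(\wh a_n)$, we obtain
\begin{equation*}
x\, u_n = h_n - \varrho_n^{-1} \beta_n h_n \varphi_n = h_n + O(\veps^2), \qquad \sqrt n\, x\, \wh a_n = \veps^{-1} \varrho_n^{-1} \alpha_n h_n \varphi_n\, e_1' = O(\veps).
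\end{equation*}
By \eqref{Rule} and \eqref{Module}, this proves \eqref{Goal}.

\smallskip

\emph{Case where $d=0$ or $\theta_d$ is invertible.} Now $a = z^k a_*$, where $a_*$ is invertible over $\cR$, so $\nu = mk$. Write $\wh a_n = a_* (z^k I_m - \veps \Gamma_n)$ and $v_n = a_*^{-1} u_n$. Replacing $x$ by $x\, a_*^{-1}$ in \eqref{Module},
\begin{equation*}
\cE_n = \big\{ \big( x\, v_n,\ \veps^{-1} x\, (z^k I_m - \veps \Gamma_n) \big) : x \in \cR^m \big\}.
\end{equation*}
Both $\Gamma_n$ and $v_n$ converge. The constant terms of their limits are $a_*(0)^{-1} \delta_p$ and $a_*(0)^{-1} u(0)$, which have a joint density. Hence the matrix $(v_n, \Gamma_n v_n, \dots, \Gamma_n^{m-1} v_n)$ converges to a matrix whose constant term is almost surely invertible, and which is therefore invertible over $\cR$. For large $n$, let $y_n$ be the last row of its inverse. It is bounded, and $y_n \Gamma_n^j v_n$ equals $0$ for $j < m-1$ and $1$ for $j = m-1$. For $q \geq (m+1)k$, take
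\begin{equation*}
x = \sum_{j=0}^{m} \veps^{j-m+1} z^{q-(j+1)k}\, y_n \Gamma_n^j.
\end{equation*}
Then $x\, v_n = z^{q-mk} + O(\veps)$. By telescoping, and since $z^q = 0$,
\begin{equation*}
\veps^{-1} x\, (z^k I_m - \veps \Gamma_n) = -\veps\, z^{q-(m+1)k}\, y_n \Gamma_n^{m+1} = O(\veps).
\end{equation*}
This proves \eqref{Goal} again. \hfill $\Box$

\bigskip

\noindent \textbf{Proof of Theorem \ref{ThmPr}.} The limits of Lemma \ref{LemLim} remain valid with $\Phi_0 = 0$, as noted in its proof, and $S$ changes $\wh\theta_n$ only by $O_p(1/n)$. We have $\wh T_n = \wh\sigma_n^{\,2}\, (n \wh\rho_n)' A_n^{-1} (n \wh\rho_n)$, where $\wh\sigma_n^{\,2} \to 1$ and
\begin{equation*}
A_n = n \wh\sigma_n^{\,2} I_q - W_+' X_+ (X_+'X_+ + S)^{-1} X_+' W_+.
\end{equation*}
All the convergences below hold jointly in distribution.

Since $\Phi_0 = 0$, we have $MW = M \wt X\, \cT(\wh a_n)'$. Since $q \leq k$, \eqref{g} gives $\sqrt n\, \cT(\wh a_n) R \to -G$. Hence $W'MW \to GG'$ and $W'M\bV \to G\eta$. For $j \leq q$ and $t>j$, the variable $V_{t-j} = \cA(L) Y_{t-j}$ is the $j$-th coordinate of $\Lambda' \Phi_{t-1}$. So $(X'X)^{-1} X'W \to \Lambda$. The normal equations read $X'\bZ = S \wh\theta_n$, and $M \bZ = M\bV$. Therefore
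\begin{equation*}
W'\bZ = W'M\bV + W'X (X'X)^{-1} S\, \wh\theta_n \longrightarrow w.
\end{equation*}
As $(W'W+J)/n \to I_q$, we get $n \wh\rho_n \to w$.

Let $M_+$ be defined from $X_+$ as $M$ is from $X$, and let $\Lambda_n = (X_+'X_+)^{-1} X_+'W_+$. Then
\begin{equation*}
A_n = \big( n \wh\sigma_n^{\,2} I_q - W_+'W_+ \big) + W_+' M_+ W_+ + \Lambda_n' S (X_+'X_+ + S)^{-1} X_+'X_+ \Lambda_n.
\end{equation*}
By the previous arguments with $n+1$ rows, the last two terms converge to $GG'$ and $\Lambda' S \Lambda$. For $i \leq j$ and $h = j-i$,
\begin{equation*}
(W_+'W_+)_{ij} = \sum_{t=1}^n \wh Z_t \wh Z_{t-h} - \sum_{l=1}^{i-1} \wh Z_{n+1-l}\, \wh Z_{n+1-l-h}.
\end{equation*}
The first sum is $n \wh\sigma_n^{\,2}$ if $h=0$, and converges to $w_h$ otherwise. In the second, each residual differs from the corresponding innovation by $o_p(1)$, and these last innovations are asymptotically independent of $(g,\eta)$. Renaming $V_{n+1-l}$ as $V_l$, the second sum converges to $(KK')_{ij}$. Thus
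\begin{equation*}
A_n \longrightarrow A = GG' + KK' + \Lambda' S \Lambda - C(w).
\end{equation*}
Condition on $(G,K)$. Since $g_0 \neq 0$, the vector $w$ has a continuous positive density on $\dR^q$. The polynomial $w \mapsto \det A$ is positive at $0$, so $A$ is almost surely invertible. This proves the convergence.

Let $q \geq 2$, and keep the conditioning. Take $w_1, \dots, w_{q-2}$ in a neighborhood of zero on which $A$ is positive definite when $w_{q-1} = 0$. The variable $w_{q-1}$ appears only in the entries $(1,q)$ and $(q,1)$ of $A$, and $w_q$ does not appear in $A$. The Schur complement $\tau$ of the leading block of order $q-1$ is thus a strictly concave quadratic function of $w_{q-1}$, positive at $0$. It changes sign at a simple root. Moreover, $T$ is a quadratic polynomial in $w_q$ with leading coefficient $1/\tau$. Hence $T<0$ on a nonempty open set. We also have $\int_{-1}^1 |T|\, \mathrm d w_q \geq c_0/|\tau|$ for an absolute constant $c_0>0$, and $1/|\tau|$ is not integrable near the root. So $\dE|T| = \infty$.

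Finally, for $q=1$, we have $T = (g_0 \eta + \mu)^2/(g_0^2 + \lambda)$ with $\mu = \Lambda' S \theta$ and $\lambda = \Lambda' S \Lambda > 0$. Its mean is $1$ only if $\mu^2 = \lambda$. In that case, $\dE[T^2] = 3 - 2\, \dE[\lambda^2/(g_0^2+\lambda)^2] < 3$. So $T$ is not $\chi^2_1$. \hfill $\Box$

\bigskip

\noindent \textbf{Proof of Proposition \ref{PropFix}.} By compactness and the continuity of the chi-square distribution function, it is enough to prove the convergence in distribution along any convergent sequence $\theta^{(n)}$ in $\Theta$. By \eqref{Wo}, $\BG_n^\circ$ is given by \eqref{BGN} with $u_n$ replaced by $0$. The proof of Theorem \ref{ThmStruct} still applies, since the minor \eqref{Minor} is unchanged. Now $\cE_n = \{0\} \times \dR^{mq}$ whenever $N_n$ has full rank, so every subsequential limit is $\chi^2_{m^2q}$. \hfill $\Box$

\begin{thebibliography}{99}

\bibitem{AG} Andrews, D. W. K., and Guggenberger, P. Asymptotic size of Kleibergen's LM and conditional LR tests for moment condition models. \emph{Econometric Theory 33} (2017), 1046--1080.

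\bibitem{BP} Box, G. E. P., and Pierce, D. A. Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \emph{J. Amer. Statist. Assoc. 65} (1970), 1509--1526.

\bibitem{Br} Breusch, T. S. Testing for autocorrelation in dynamic linear models. \emph{Austral. Econ. Papers 17} (1978), 334--355.

\bibitem{BLS} Br\"uggemann, R., L\"utkepohl, H., and Saikkonen, P. Residual autocorrelation testing for vector error correction models. \emph{J. Econometrics 134} (2006), 579--604.

\bibitem{DM} Davidson, R., and MacKinnon, J. G. \emph{Estimation and Inference in Econometrics}. Oxford University Press, 1993.

\bibitem{DX} Drton, M., and Xiao, H. Wald tests of singular hypotheses. \emph{Bernoulli 22} (2016), 38--59.

\bibitem{DF} Duchesne, P., and Francq, C. On diagnostic checking time series models with portmanteau test statistics based on generalized inverses and $\{2\}$-inverses. In \emph{COMPSTAT 2008}, Physica-Verlag, 2008, 143--154.

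\bibitem{DRZ} Dufour, J.-M., Renault, E., and Zinde-Walsh, V. Wald tests when restrictions are locally singular. arXiv preprint, 2013.

\bibitem{Du} Durbin, J. Testing for serial correlation in least-squares regression when some of the regressors are lagged dependent variables. \emph{Econometrica 38} (1970), 410--421.

\bibitem{Go} Godfrey, L. G. Testing against general autoregressive and moving average error models when the regressors include lagged dependent variables. \emph{Econometrica 46} (1978), 1293--1301.

\bibitem{HH} Hall, P., and Heyde, C. C. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{Kl} Kleibergen, F. Testing parameters in GMM without assuming that they are identified. \emph{Econometrica 73} (2005), 1103--1123.

\bibitem{Lu} L\"utkepohl, H. \emph{New Introduction to Multiple Time Series Analysis}. Springer, 2005.

\bibitem{Ne} Newbold, P. The equivalence of two tests of time series model adequacy. \emph{Biometrika 67} (1980), 463--465.

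\bibitem{Ni} Nielsen, B. Order determination in general vector autoregressions. In \emph{Time Series and Related Topics}, IMS Lecture Notes Monogr. Ser. 52, 2006, 93--112.

\bibitem{Pr} Pro\"ia, F. Testing for residual correlation of any order in the autoregressive process. arXiv:1312.2240.

\end{thebibliography}

\end{document}
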